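# Merge Distance without Legal Paths

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized merge distance (GMD) of Menestrina, Whang and Garcia-Molina scores an entity resolution result by the cheapest sequence of cluster splits and merges that turns it into the gold standard. Only *legal* sequences count: every merge must stay inside one gold cluster. We ask what happens when this rule is dropped. Throughout, costs are nonnegative, symmetric, monotone and operation order independent, as the linear-time algorithm for GMD requires.

Our first result is a dichotomy for rational split and merge costs whose sum is strictly increasing and violates superadditivity only finitely often. This includes every strictly increasing polynomial sum. With no violation the distance is unchanged. With at least one it becomes NP-hard to compute, even for clusters of bounded size. Second, every cost is a nonnegative combination of *threshold costs*, and for each threshold cost we give an exact formula and a polynomial algorithm, based on packing forests. Third, when splits and merges are priced alike, we construct one sequence that is within a factor $O(\log N)$ of optimal on $N$ records for all costs at once. No single sequence can do better in general, up to a constant factor.

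## 1. INTRODUCTION

An entity resolution (ER) algorithm partitions a set of records so that, ideally, each cluster describes one entity. One way to evaluate its output is to ask how much work it takes to repair. Menestrina, Whang and Garcia-Molina [1] measure this work by splits and merges whose costs depend on the sizes of the clusters involved. Their distance, GMD, can be computed in linear time by their Slice algorithm.

GMD prohibits any merge that puts records of different entities together, even temporarily. Table 1 shows that the prohibition can decide which result looks better. Let every operation cost 1. A legal repair of $R_1$ must take it apart completely and needs 12 operations. Without the prohibition, two merges and two splits suffice. Result $R_2$ needs six operations either way.

| Set | ER result | Legal cost | Unrestricted cost |
|---|---|---|---|
| Gold standard | $\{abc,\ def,\ ghi\}$ | 0 | 0 |
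| $R_1$ | $\{adg,\ beh,\ cfi\}$ | 12 | 4 |
| $R_2$ | nine singletons | 6 | 6 |

*Table 1: Legality can reverse a ranking.*

We call the cost of the cheapest unrestricted repair the *free merge distance* (FMD). Is legality only a modeling choice, or is it the reason merge distance is easy to compute?

The answer depends sharply on the costs. Suppose that splitting a cluster into parts of sizes $x$ and $y$ costs $xy$. If each merge costs 2, then Slice computes FMD. If each merge costs 3, then computing FMD is NP-hard. Both settings belong to the classes recommended in [1].

Our contributions, all for costs that satisfy the assumptions of Slice, are the following.

- We prove a dichotomy for rational costs whose sum is strictly increasing and violates superadditivity finitely often: either FMD equals GMD, or FMD is NP-hard. Together with the known case of constant costs, this settles all three cost classes proposed in [1] (Section 4).
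- We compute FMD exactly for threshold costs, which generate all other costs (Section 5.1).
- For equal split and merge costs, we construct one path that is $O(\log N)$-optimal for every cost function, and prove a matching lower bound for such paths (Section 5.2).

## 2. FRAMEWORK

Let $R$ (the result) and $S$ (the gold standard) be partitions of a set $I$ of $N\ge2$ records. The meet $P\wedge S$ consists of the nonempty intersections of clusters of $P$ with clusters of $S$. We call these the *fragments* of $P$, and we call the fragments of $R$ *cells*. The join is written $P\vee S$. For a function $u$ on sizes, put
$$u[P]=\sum_{c\in P}u(|c|),\qquad \partial u(x,y)=u(x+y)-u(x)-u(y).$$

A *merge* unites two clusters of sizes $x,y$ at cost $f_m(x,y)$. A *split* is the reverse operation and costs $f_s(x,y)$. A *path* is a sequence of operations. A path from $R$ to $S$ is *legal* if every merge produces a subset of a cluster of $S$, and $GMD(R,S)$ is the least cost of a legal path.

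**Definition 2.1.** *A function $f$ on pairs of positive integers is* admissible *if it is nonnegative, symmetric, nondecreasing in each argument, and operation order independent:*
$$f(x,y)+f(x+y,z)=f(x,z)+f(x+z,y).$$

We set $f(x,0)=f(0,y)=0$, and we always assume that $f_m$ and $f_s$ are admissible. Under this assumption, a cheapest legal path splits $R$ into its cells and then merges the cells into $S$ [1, Theorem 4.2].

## 3. EXISTING RESULTS

Unrestricted paths have been studied mainly as paths in the lattice of partitions.

- *Meet and join formulas.* Weight each step by the change in an order-preserving function of the partition. If that function is supermodular, a shortest path passes through $R\wedge S$. If it is submodular, one passes through $R\vee S$. See Monjardet [2] and Rossi [3], the closest work to ours. The first case includes Variation of Information [4] and pair counting. Among admissible costs, the second includes only the constants. We know of no earlier algorithm or hardness result for the costs outside these two cases.
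- *Other edit operations.* Day [5] counted unit-cost operations of several kinds and found both linear-time and NP-complete distances. There the set of operations varies. Here it is fixed, and only the prices vary.
- *Techniques we borrow.* Our hardness proof passes through an edge-decomposition problem in the spirit of Holyer [6]. Reducing a family of concave costs to thresholds is the approach of Goel and Estrin [7] in network design. The nested sets of Section 5.2 come from the theory of principal partitions [8]. The entropy argument in Theorem 5.3 is Floyd's argument for matrix transposition [9].

## 4. FREE MERGE DISTANCE

**Definition 4.1.** *The* free merge distance *$FMD_{f_m,f_s}(R,S)$ is the least cost of any path from $R$ to $S$. We write $M_f(R,S)$ for $FMD_{f,0}(R,S)$, the distance when splits cost nothing.*

### 4.1 Structure of the Cost Functions

For real $t\ge1$, let $h_t(n)=\min(n,t)$. The *threshold cost* is
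$$\theta_t(x,y)=h_t(x)+h_t(y)-h_t(x+y)=\min\{x,\ y,\ t,\ (x+y-t)_+\}.$$
It is admissible. Operations involving at most $t$ records are free, and no operation costs more than $t$. In particular $\theta_1$ is the unit cost.

The first identity below is the discrete form of a standard solution of the order independence equation; compare [10].

**Lemma 4.1.** *Let $f$ be admissible, and define its* potential *by $g(n)=\sum_{i=0}^{n-1}f(i,1)$. Then $f=\partial g$ and*
$$f=\sum_{t=1}^{\infty}a_t\theta_t,\qquad a_t=f(t,1)-f(t-1,1)\ge0.$$

*Proof.* We have $f(x,1)=\partial g(x,1)$. Order independence and symmetry give $f(x,y+1)=f(x,y)+f(x+y,1)-f(y,1)$, so $f=\partial g$ by induction on $y$. Comparing first differences shows that $g(n)=\sum_t a_t(n-t)_+$. Now apply $\partial$, using $(n-t)_+=n-h_t(n)$. □

For the rest of Section 4, let $f=f_m+f_s$. Let $g$ and $g_s$ be the potentials of $f$ and $f_s$.

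**Lemma 4.2.** *For all $R$ and $S$,*
$$FMD(R,S)=M_f(R,S)+g_s[R]-g_s[S],$$
$$GMD(R,S)=g[S]-g[R\wedge S]+g_s[R]-g_s[S].$$

*Proof.* A merge raises $g_s[P]$ by its $f_s$-value, and a split lowers it by its $f_s$-value. Hence on any path the splits cost $g_s[R]-g_s[S]$ plus the sum of $f_s$ over the merges. This proves the first formula. For the second, use the legal path through the cells. □

### 4.2 Relationship to GMD

A *table* is a list of $r\ge1$ pairs $(x_j,y_j)$ of positive integers. We write $X=\sum x_j$ and $Y=\sum y_j$, and call $X+Y$ its *size*. The table of a merge of $A$ and $B$ lists the pairs $(|A\cap s|,|B\cap s|)$ for the clusters $s\in S$ that meet both.

Call a function $u$ with $u(0)=0$ *valid* if $\partial u\ge0$ and every table satisfies
$$\sum_j\partial u(x_j,y_j)\le f(X,Y).\tag{1}$$
A table is *tight* if equality holds.

**Lemma 4.3.** *If $u$ is valid, then $M_f(R,S)\ge u[S]-u[R\wedge S]$. A path attains this bound exactly when every split leaves $u[P\wedge S]$ unchanged and every merge raises it by the merge's $f$-cost. Here $P$ is the current partition.*

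*Proof.* A split cannot raise $u[P\wedge S]$. A merge of $A$ and $B$ raises it by the left side of (1) for the merge's table, or by zero if no cluster of $S$ meets both. This is at most $f(|A|,|B|)$. Sum along the path. □

**Definition 4.2.** *A* violation *of $f$ is a quadruple of positive integers with*
$$f(x+x',y+y')<f(x,y)+f(x',y').$$
*A function without violations is* superadditive.

The following is the classical supermodular case [2, 3], expressed in terms of costs.

**Proposition 4.1.** *$FMD=GMD$ on all inputs if and only if $f$ is superadditive.*

*Proof.* If $f$ is superadditive, then $g$ is valid by induction on $r$, and Lemmas 4.2 and 4.3 give equality. Given a violation, let $R$ and $S$ have two clusters each, such that merging the clusters of $R$ has table $(x,y),(x',y')$. This merge followed by one split is cheaper than the legal path. □

### 4.3 A Dichotomy

Call $f$ *strictly increasing* if $f(x,y)<f(x+1,y)$ for all $x\ge0$ and $y\ge1$.

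**Theorem 4.1.** *Fix rational-valued admissible $f_m,f_s$ such that $f=f_m+f_s$ is strictly increasing and has finitely many violations. If $f$ has no violation, then $FMD=GMD$, and Slice computes it. Otherwise computing FMD is NP-hard, even when the clusters of $R$ and $S$ have size bounded by a constant depending on $f$.*

Every strictly increasing admissible polynomial has finitely many violations (Appendix B). The classes proposed in [1] are therefore settled completely.

**Corollary 4.1.** *Let $f_m,f_s$ be rational-valued and admissible, with sum $k_1+k_2xy$, where $k_1,k_2\ge0$. Then FMD is NP-hard if $k_1>2k_2>0$, and is computable in linear time otherwise.*

*Proof.* A quadruple is a violation exactly when $k_2(xy'+x'y)<k_1$. For $k_2>0$ there are finitely many, and there is one exactly when $k_1>2k_2$. For $k_2=0$, the join formula gives $M_f=k_1(|R|-|R\vee S|)$. This is also the case $t=1$ of Theorem 5.1. □

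To prove hardness we must control paths of arbitrary length, which may cut cells and mix unrelated records. We first modify $g$ just enough to make it valid. We then show that attaining the resulting lower bound requires solving an exact covering problem. Assume from now on that $f$ satisfies the hypotheses of Theorem 4.1 and has a violation.

**A critical potential.** For $\sigma\ge0$, let
$$u_\sigma(n)=\max\{g(n),\sigma n\}.$$
Call a size $n\ge1$, or a set of that size, *light* if $g(n)<\sigma n$ and *heavy* if $g(n)>\sigma n$. The ratio $g(n)/n$ is the average of $f(0,1),\dots,f(n-1,1)$, so it is strictly increasing. Thus the light sizes form an initial segment and the heavy sizes a final segment. For $x,y\ge1$ we have two facts.

**(a)** $\partial u_\sigma(x,y)>0$ if $x+y$ is heavy, and $\partial u_\sigma(x,y)=0$ otherwise.

In the first case $u_\sigma(n)/n$ is strictly larger at $x+y$ than at $x$ or $y$. In the second it equals $\sigma$ at all three sizes.

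**(b)** $\partial u_\sigma(x,y)\le f(x,y)$, with equality exactly when neither $x$ nor $y$ is light.

If neither is light, then $u_\sigma=g$ at all three sizes. Suppose one is light. If $x+y$ is not heavy, then $\partial u_\sigma(x,y)=0<f(x,y)$. If it is heavy, then $u_\sigma(x+y)=g(x+y)$ while $u_\sigma(x)+u_\sigma(y)>g(x)+g(y)$.

**Lemma 4.4.** *For some rational $\sigma>0$, the function $u_\sigma$ is valid and some tight table has a light entry.*

*Proof.* Choose $L$ larger than $x+y+x'+y'$ for every violation. Consider (1) for the finitely many tables of size less than $L$. It fails for some table at $\sigma=0$, since $u_0=g$. It holds for all of them when $\sigma$ is large, by (a). Let $\sigma$ be the least value at which all of them hold. This value exists and is rational, because the left sides are continuous and piecewise linear in $\sigma$ with rational coefficients.

By finiteness, one table fails (1) at values arbitrarily close to $\sigma$ from below. It is tight at $\sigma$ by continuity. Its earlier failure and (b) imply $\sum_j f(x_j,y_j)>f(X,Y)$. By (b) again, it has a light entry at $\sigma$.

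We prove (1) for the remaining tables by induction on $r$. The case $r=1$ is (b). If $r\ge2$ and the size is at least $L$, then
$$f(X,Y)\ge f(x_1,y_1)+f(X-x_1,Y-y_1)\ge\sum_j\partial u_\sigma(x_j,y_j).\qquad\square$$

Fix this $\sigma$ and write $u=u_\sigma$. We need one more fact.

**(c)** In a tight table, every sum $x_j+y_j$ is heavy.

For $r=1$ this follows from $f>0$ and (a). For $r\ge2$, deleting a pair whose sum is not heavy would preserve the left side of (1) and strictly lower the right side, contradicting validity.

Let $T$ be a tight table with a light entry, of minimum size among all such tables. By (b) it has $r\ge2$ pairs, which we index as $(x_j,y_j)$ for $j\in\mathbb Z_r$.

**A covering problem.** The following structure lets copies of $T$ overlap in a controlled way.

**Definition 4.3.** *An $r$-frame is a bipartite graph, with left and right vertices, together with a family of nonempty vertex sets called* columns. *The columns cover the vertices, each has a type in $\mathbb Z_r$, and:*

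1. *Two adjacent vertices share exactly $r$ columns, one of each type. Two distinct nonadjacent vertices share at most one column.*
2. *Each column has equally many left and right vertices. The total size of the columns of type $j$ does not depend on $j$.*

*A* solution *is a set of edges that induces a perfect matching on every column.*

**Lemma 4.5.** *For fixed $r\ge2$, deciding whether an $r$-frame has a solution is NP-hard, even when columns have at most eight vertices and each vertex lies in a bounded number of columns.*

The proof is in Appendix A.

*Proof of Theorem 4.1.* The superadditive case is Proposition 4.1. For the other case, take an $r$-frame as in Lemma 4.5. For each column $K$ of type $j$ and each $v\in K$, create a cell $(v,K)$ of new records. It has $x_j$ records if $v$ is a left vertex and $y_j$ otherwise. Let $R$ group the cells by vertex, and let $S$ group them by column. All clusters have bounded size.

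The *block* of an edge $vw$ is the union of the $2r$ cells $(v,K)$ and $(w,K)$ with $v,w\in K$. Its size is the size of $T$. By Lemmas 4.2 and 4.3, it suffices to show that
$$M_f(R,S)=u[S]-u[R\wedge S]\iff\text{the frame has a solution.}$$

Suppose there is a solution. Its blocks partition the cells. Split the clusters of $R$ into the halves of these blocks, and merge the two halves of each block. Each of these merges has the tight table $T$. Next split every block into its $r$ fragments, which are heavy by (c). Finally, merge the fragments within each column. These merges are tight by (b). No split has cut a fragment, so the path attains the bound.

Conversely, take a path that attains the bound. It has three properties.

(i) *The two clusters in any merge meet the same columns, and the merge's table is tight.* By Lemma 4.3, equality holds throughout
$$\sum\partial u\le f(X,Y)\le f(|A|,|B|),$$
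where $X,Y$ belong to the table of the merge of $A$ and $B$. Since $f$ is strictly increasing, $X=|A|$ and $Y=|B|$.

(ii) *The records of a fragment created by a merge stay together afterwards.* Such a fragment is heavy by (i) and (c). Cutting a heavy fragment would lower $u[P\wedge S]$, by (a).

(iii) *If a cluster contains a record of vertex $v$, then $v$ lies in every column that the cluster meets.* This holds in $R$. Splits preserve it, and merges preserve it by (i).

Say that an edge *fires* if its block is the result of some merge. We claim that every light cell $(v,K)$ lies in the block of a firing edge.

Consider the first merge, of $A$ and $B$, that involves a record of this cell. One exists because $K$ has other vertices. Say the record lies in $A$. Then $A$ was obtained from the cluster of $v$ by splits alone, so its fragment in column $K$ is light. The merge's table is thus tight and has a light entry. It therefore has at least two pairs, and its size is at least that of $T$.

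The fragment of $A\cup B$ in column $K$ is heavy, so it contains a record of some vertex $w\ne v$. By (iii), any two vertices with records in $A\cup B$ share at least two columns, and hence are adjacent. The graph is bipartite, so $v$ and $w$ are the only such vertices. By (iii) again, $A\cup B$ is contained in the block of $vw$. Comparing sizes shows that it equals the block. This proves the claim.

Distinct firing edges have disjoint blocks. Indeed, suppose the blocks of $vw$ and $vw'$ share the cell $(v,K)$, and $vw$ fires first. By (ii), the cells $(v,K)$ and $(w,K)$ then stay together. But the block of $vw'$ contains the first and not the second.

Finally, sort the cells $(v,K)$ into $2r$ classes by the side of $v$ and the type of $K$. By condition 2 of Definition 4.3, all classes have the same number $q$ of cells. Every block contains one cell from each class. Some class consists of light cells, so exactly $q$ edges fire. Their blocks are disjoint and therefore cover every cell exactly once. Thus the firing edges form a solution. □

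## 5. COMPUTING THE DISTANCE

For $t>1$, the threshold cost $\theta_t$ is neither constant nor superadditive, so neither classical formula applies. It also lies outside the hypotheses of Theorem 4.1. We solve this case exactly and then use the solution to approximate the general case.

### 5.1 Threshold Costs

Let $G(R,S)$ be the bipartite multigraph with a node for each cluster of $R$ and a node for each cluster of $S$. Each record is an edge joining the two clusters that contain it. For $F\subseteq I$, let $\operatorname{rk}F$ be the number of edges in a spanning forest of $F$. Define
$$\mu_t(R,S)=\min_{F\subseteq I}\bigl(|I\setminus F|+t\operatorname{rk}F\bigr).\tag{2}$$

The objective is submodular, so for rational $t$ its largest minimizer is unique and can be found in polynomial time [11, Chapter 45]. For integer $t$, the matroid union theorem says that $\mu_t$ is the largest number of edges that $t$ forests can cover [11, Chapter 42].

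**Theorem 5.1.** *For every real $t\ge1$,*
$$M_{\theta_t}(R,S)=\mu_t(R,S)-h_t[S],$$
$$FMD_{\theta_t,\theta_t}(R,S)=2\mu_t(R,S)-h_t[R]-h_t[S].$$
*Some optimal path has four phases: splits, merges, splits, merges. For rational $t$ it can be found in polynomial time.*

*Proof.* The second formula follows from the first by Lemma 4.2.

For the lower bound, let $P'$ result from $P$ by merging $A$ and $B$. Then $G(P',S)$ results from $G(P,S)$ by identifying two nodes. This lowers the rank of any edge set by 0 or 1. In particular $\mu_t(P',S)\le\mu_t(P,S)$, so a split never lowers $\mu_t$.

Let $F$ be optimal in (2) for $P'$, with value $\mu'$. We evaluate several candidates in $G(P,S)$.

- The set $F$ has value at most $\mu'+t$.
- The set $F\setminus A$ has the same rank in both graphs, so its value is at most $\mu'+|A|$. Likewise $F\setminus B$ has value at most $\mu'+|B|$.
- If $F$ is disjoint from $A\cup B$, it has value $\mu'$. Otherwise, deleting $A\cup B$ from $F$ isolates the merged node and lowers the rank in $G(P',S)$. Then $F\setminus(A\cup B)$ has value at most $\mu'+|A|+|B|-t$.

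So a merge lowers $\mu_t$ by at most $\theta_t(|A|,|B|)$. Since $\mu_t(S,S)=h_t[S]$, the lower bound follows.

For the upper bound, let $F$ be optimal for $R$. Let $Q$ be the partition of $I$ into the edge sets of the connected components of $F$ and singletons for the other records. Follow the path
$$R\ \to\ R\wedge Q\ \to\ Q\ \to\ Q\wedge S\ \to\ S.$$
Its merges cost
$$\bigl(h_t[R\wedge Q]+h_t[Q\wedge S]-h_t[Q]\bigr)-h_t[S].$$

A record outside $F$ contributes 1 to the parenthesis. A component with $n$ nodes has at least $t(n-1)\ge t$ edges, since otherwise deleting it would improve $F$. It therefore contributes at most $tn-t$, which is $t$ times its rank. The parenthesis is thus at most $\mu_t(R,S)$. □

### 5.2 One Path for All Costs

One legal path is optimal among legal paths for all admissible costs. Without legality, this universality survives up to a logarithmic factor.

**Theorem 5.2.** *Given $R$ and $S$, one can construct in polynomial time a path whose cost is $O(\log N)\cdot FMD_{f,f}(R,S)$ under every admissible choice $f_m=f_s=f$. Neither the path nor the implied constant depends on $f$.*

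We use a blockwise sorting routine, proved in Appendix C.

**Lemma 5.1.** *Let $P$ and $Q$ partition the same $m$ records into clusters of size at most an integer $b$. One can construct in polynomial time a path from $P$ to $Q$ with $O(|P|+|Q|+(m/b)\log m)$ operations in which no cluster has more than $2b$ records.*

*Proof of Theorem 5.2.* Write $f=\sum a_t\theta_t$ as in Lemma 4.1. The cost of a fixed path is linear in $f$, and hence $FMD_{f,f}\ge\sum a_tFMD_{\theta_t,\theta_t}$. It suffices to prove the guarantee for each $\theta_t$ with integer $t$.

*Levels.* Let $F_t$ be the largest minimizer of $\varphi_t(F)=t\operatorname{rk}F-|F|$, which is also the largest minimizer in (2). Then $F_1=I$, and $F_t=\varnothing$ for $t>N$. Each $F_t$ is a union of cells, because the records of a cell are parallel edges. Moreover,
$$\text{a node touched by }F_t\text{ has at least }t\text{ edges in }F_t,\tag{3}$$
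since otherwise deleting those edges would lower $\varphi_t$.

For $t<t'$, submodularity and monotonicity of rank give
$$\varphi_t(F_t\cup F_{t'})-\varphi_t(F_t)\le\varphi_t(F_{t'})-\varphi_t(F_t\cap F_{t'})\le\varphi_{t'}(F_{t'})-\varphi_{t'}(F_t\cap F_{t'})\le0.$$
Hence $F_{t'}\subseteq F_t$. For each power of two $\tau\le N$, let $E_\tau=F_\tau\setminus F_{2\tau}$ be the set of records of *level* $\tau$. These sets partition $I$.

For any $B\subseteq I$, optimality of $F_{2\tau}$ and submodularity give
$$|E_\tau\cap B|\le2\tau\bigl(\operatorname{rk}(F_{2\tau}\cup(E_\tau\cap B))-\operatorname{rk}F_{2\tau}\bigr)\le2\tau\bigl(\operatorname{rk}(F_\tau\cap B)-\operatorname{rk}(F_{2\tau}\cap B)\bigr).$$
Dividing by $\tau$ and summing, we obtain
$$\sum_\tau\frac{|E_\tau\cap B|}{\tau}\le2\operatorname{rk}B.\tag{4}$$

*The path.* Call a cell of level $\tau$ *small* if it has at most $\tau/4$ records, and *large* otherwise. Small cells occur only when $\tau\ge4$. For each node $v$ and level $\tau$, divide the records of $v$ in small cells of level $\tau$ into as few *packets* of size at most $\tau/4$ as possible. The *pieces* of $v$ are its packets and its large cells. At most $4|E_\tau\cap v|/\tau+1$ of them have level $\tau$. The path is as follows.

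1. Split every cluster of $R$ into its pieces.
2. For each level $\tau\ge4$, turn the packets of $R$ into the packets of $S$, using Lemma 5.1 with $b=\tau/4$.
3. Merge the pieces of every cluster of $S$.

*The optimum.* Fix $t$. Let $B$ be the union of the components of $F_t$ that have at least three nodes, and let $n$ be their total number of nodes. If $F_t$ touches the node $v$, put $\omega(v)=|v\setminus F_t|$. Otherwise put $\omega(v)=(|v|-t)_+$. Let $n_K$ be the number of nodes in a component $K$ of $F_t$. By Theorem 5.1 and (3),
$$FMD_{\theta_t,\theta_t}(R,S)=\sum_v\omega(v)+t\sum_K(n_K-2)\ \ge\ \sum_v\omega(v)+\frac{tn}{3}.\tag{5}$$

A component of $F_t$ with two nodes is a single cell, and this cell is large. To see this, let $\tau$ be its level. If $\tau\le t$, its size is at least $t\ge\tau$ by (3). If $\tau>t$, it is also a component of $F_\tau$, so again its size is at least $\tau$.

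*Steps 1 and 3.* The operations at node $v$ cost
$$c(v)=\sum_{\text{pieces }p\text{ of }v}h_t(|p|)-h_t(|v|).$$
If $F_t$ does not touch $v$, then $c(v)\le|v|-h_t(|v|)=\omega(v)$. If $v$ lies in a two-node component, then that component is one piece, and $c(v)\le t+\omega(v)-t=\omega(v)$.

At the other $n$ nodes, bound the contribution of a piece by its size if its level is at most $2t$, and by $t$ otherwise. Pieces of the latter kind lie in $B$. Each record belongs to two nodes, so altogether
$$\sum_vc(v)\le\sum_v\omega(v)+2\sum_{\tau\le2t}|E_\tau\cap B|+t\sum_{\tau>2t}\Bigl(\frac{8|E_\tau\cap B|}{\tau}+n\Bigr).$$
By (4) and $\operatorname{rk}B\le n$, this is at most $\sum_v\omega(v)+16tn+tn(1+\log_2N)$.

*Step 2.* At a level $\tau\le2t$, all clusters have size at most $\tau/2\le t$, so the operations are free. At a level $\tau>2t$, all small cells lie in $B$. That level uses
$$O\Bigl(n+\frac{|E_\tau\cap B|}{\tau}\log N\Bigr)$$
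operations, each of cost at most $t$. By (4), Step 2 costs $O(tn\log N)$ in total.

The whole path costs at most $\sum_v\omega(v)+O(tn\log N)$. Comparing with (5) completes the proof. □

**Theorem 5.3.** *For $N=k^2$ with $k\ge2$, there are $R$ and $S$ such that any path within a factor $\alpha$ of optimal under every admissible $f_m=f_s$ has $\alpha\ge\frac12\log_2N$.*

*Proof.* Let $R$ and $S$ be the rows and columns of a $k\times k$ array. Under the cost $\theta_k+\varepsilon\theta_1$, the path through the cells costs less than $2\varepsilon k^2$. A path that forms a cluster of more than $k$ records costs at least 1. Taking $\varepsilon$ small shows that the given path never forms such a cluster.

Let $u(n)=n\log_2n$, so that $0\le\partial u(x,y)\le x+y$. Each merge on the path raises $u[P\wedge S]$ by at most $k$, and no split raises it. This quantity grows from 0 to $k^2\log_2k$. The path thus has at least $k\log_2k$ merges, and equally many splits. Under unit costs, merging everything and then splitting costs only $2(k-1)$. Hence $\alpha\ge\log_2k$. □

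On this input with unit costs, the best legal path is a factor $\sqrt N$ from optimal.

## 6. CONCLUSION

Legality matters exactly when the combined cost is not superadditive. For strictly increasing rational costs with finitely many violations, whenever legality matters at all, removing it makes the distance NP-hard. Threshold costs are tractable for a different reason, namely their connection to forest packing. For equal split and merge costs they also yield one repair sequence with the best possible simultaneous guarantee, $\Theta(\log N)$.

We have not classified every admissible cost. For example, the exact complexity remains open for $\sqrt x+\sqrt y-\sqrt{x+y}$ and for general sums of two threshold costs. Also, Theorem 5.3 limits only paths chosen without knowledge of the cost, so a given cost function may admit a better approximation.

## APPENDIX

## A. HARDNESS OF SOLVING FRAMES

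Section 4.3 relied on Lemma 4.5, which we prove here. We reduce from exact cover by 3-sets, which is NP-complete even when each element lies in exactly three sets [12].

**The base graph.** We use three kinds of bipartite gadgets, with distinguished edges called *ports*.

- For each set, take a 6-cycle. Three alternate edges are its ports, one for each element of the set.
- For each element, take two vertices joined by three internally disjoint paths of length 3. The middle edges are its ports, one for each set containing the element.
- For each incidence of an element and a set, identify the two corresponding ports, left end with left end and right end with right end. Attach $r-2$ four-cycles along this port, each with two new vertices.

The columns are the vertex sets of the gadgets. Sets get type 0, elements get type 1, and the four-cycles at a port get types $2,\dots,r-1$.

Two columns intersect in a port or not at all. Hence each column induces its own gadget, and nonadjacent vertices share at most one column. A port lies in $r$ columns, one of each type. Every other edge lies in one column, and we call it *open*.

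A perfect matching of a set gadget uses all three ports or none. A perfect matching of an element gadget omits exactly one port, and any port can be the omitted one. A four-cycle can be matched with or without its port. Thus an edge set inducing a perfect matching on every column exists exactly when there is an exact cover. The cover consists of the sets whose ports are unused.

**Completing the open edges.** The base graph is not yet a frame, since open edges lie in too few columns. Color the open edges so that any two that both touch the same column have different colors. Greedy coloring uses a number $c$ of colors bounded in terms of $r$. Let $C(v)$ be the set of colors at $v$. For distinct $v,w$ in a common column, $C(v)\cap C(w)$ consists of the color of $vw$ if $vw$ is an open edge, and is empty otherwise.

Take a copy of the base graph for each $\gamma\in\mathbb Z_r^c$. Identify the copies of $v$ indexed by $\gamma$ and $\gamma'$ whenever $\gamma-\gamma'$ is supported on $C(v)$, and merge parallel edges. Let $(K,\gamma)$ be the image of column $K$ in copy $\gamma$, and give it the type
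$$\operatorname{type}(K)+\sum_i\gamma_i\pmod r.$$

Consider two distinct vertices of $(K,\gamma)$, coming from $v,w\in K$. They share exactly those columns $(K',\gamma')$ for which $v,w\in K'$ and $\gamma'-\gamma$ is supported on $C(v)\cap C(w)$. There are three cases.

- If $vw$ is a port, then $\gamma'=\gamma$ and there are $r$ choices of $K'$, one of each type.
- If $vw$ is open, then $K'=K$ and one coordinate of $\gamma'$ is free. Again there is one column of each type.
- If $vw$ is not an edge, the two vertices are nonadjacent and share only $(K,\gamma)$.

This proves condition 1 of Definition 4.3. Condition 2 holds because every gadget is balanced and the copies of each column are spread evenly over the types.

A solution of the frame restricts to a solution of the base graph in the copy $\gamma=0$. Conversely, using one base solution in all copies solves the frame. There are only $r^c$ copies, columns have at most eight vertices, and each vertex lies in at most $r^{c+1}$ columns. □

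## B. POLYNOMIAL COSTS

Section 4.3 stated that a strictly increasing admissible polynomial $f$ has finitely many violations. For $n\ge1$, its potential is a polynomial $g(n)=\sum_{k=0}^dc_kn^k$ with $d\ge2$ and $c_d>0$.

Arrange $n=x+y+x'+y'$ records in a $2\times2$ array of sets, with sizes $x,y$ in the first row and $x',y'$ in the second. Expanding $f=\partial g$ gives
$$f(x+x',y+y')-f(x,y)-f(x',y')=c_0+\sum_{k=2}^dc_kW_k.$$
By inclusion–exclusion, $W_k$ counts the sequences of $k$ records that are not contained in any one row or column. These are exactly the sequences containing two records from diagonally opposite sets.

There are $\delta=xy'+x'y\ge n-2$ such pairs of records, so
$$\delta n^{k-2}\le W_k\le k^2\delta n^{k-2}.$$
The term $c_dW_d$ therefore dominates, and the expression is positive for all sufficiently large $n$. □

## C. REARRANGING PACKETS

Section 5.2 used Lemma 5.1, whose proof is a standard distribution sort on blocks.

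Any $p$ clusters of size at most $b$ can be *packed*, with at most $2p$ operations, into clusters of size exactly $b$ and at most one smaller cluster. Merge them one at a time into a buffer. Whenever the buffer holds at least $b$ records, set $b$ of them aside. No cluster exceeds $2b$ records.

Let $Y_1,\dots,Y_q$ be the result of packing $Q$, where $q=\lceil m/b\rceil$. Paths are reversible, so it suffices to reach this partition from $P$. Pack $P$ into $q$ clusters. If $q=1$, we are done. Otherwise split each cluster into its part in $Y_1\cup\dots\cup Y_{\lfloor q/2\rfloor}$ and the rest, pack both sides, and recurse on each side.

Each depth of the recursion uses $O(q)$ operations, and the depth is $O(\log q)$. When $q\ge2$ we have $q\le2m/b$ and $q\le m$, which gives the stated bound. □
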